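# Exponential Learning Curves for Over-Parametrized Two-Layer ReLU Networks beyond NTK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimizers of the empirical loss for a two-layer ReLU network of arbitrary width with a nonnegative output layer. The input is Gaussian and the label is $a^\top|W^\star x|$, where $W^\star\in\mathbb R^{d\times d}$ is orthonormal. On this class, kernel methods with polynomially many samples have population loss $\Omega(1/d)$. We determine the largest population loss of a network that fits $N$ samples. For $d^{1.1}\le N\le e^d$, up to constant factors, it is
$$\frac dN\,e^{-\Theta(N/d^2)}+\frac{d^2}{N^3}.$$
Thus the loss reaches the kernel barrier at $N\approx d^2$, falls exponentially until $N\approx d^2\log d$, and then follows a cubic law. The minimum-norm interpolating network has the same exponential phase. In particular, it cannot recover the target from $o(d^2\log d)$ samples, although the target has $O(d^2)$ parameters.

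## 1 Introduction

Neural networks can learn functions that are out of reach for kernel methods. Li, Ma and Zhang (2020) gave a clean example: a positive combination of $d$ orthonormal absolute value neurons. With polynomially many samples, every kernel method, including the Neural Tangent Kernel (NTK), has loss $\Omega(1/d)$ on some such target. Truncated gradient descent reaches $O(d^{-1-Q})$ for a small constant $Q>0$.

Their theorem follows one trajectory and uses an unspecified polynomial number of samples. However, their objective has no regularizer and allows any width, so it has a very large set of global minimizers. How much of the advantage over kernels is forced by the data alone? In other words, how large can the population loss be when the empirical loss is zero?

In this work, we answer this question with no logarithmic gap. Avoiding that gap is essential, because the learning curve has an exponential phase that lies entirely between $d^2$ and $d^2\log d$ samples.

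### 1.1 Setup and Main Result

We use the model of Li, Ma and Zhang (2020). The input is $x\sim\mathcal N(0,I_d)$, and the target and learner are
$$f^\star(x)=\sum_{i=1}^d a_i|w_i^\star\cdot x|,\qquad f_W(x)=\frac1m\sum_{i=1}^m\|w_i\|\,\mathrm{ReLU}(w_i\cdot x).$$
Here $\{w_i^\star\}$ is an orthonormal basis, $\sum_i a_i=1$, and $a_i\in[\frac1{\kappa d},\frac\kappa d]$ for a constant $\kappa$. Let $\hat{\mathbb E}$ be the average over i.i.d. inputs $x^{(1)},\dots,x^{(N)}$. The empirical and population losses are
$$\hat L(W)=\hat{\mathbb E}(f_W-f^\star)^2,\qquad L(W)=\mathbb E(f_W-f^\star)^2.$$
We say that $W$ *interpolates* if $\hat L(W)=0$. Throughout, $d$ is sufficiently large, and $c,C$ are positive constants that depend at most on $\kappa$.

**Theorem 1.1 (Main result).** *Let $Cd\le N\le e^d$. With probability at least $1-2e^{-d}$, every network $W$ of every width satisfies*
$$L(W)\le C\Big(\frac dN e^{-cN/d^2}+\frac{d^2}{N^3}+\hat L(W)\log N\Big).$$

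The shape of the bound comes from a competition between angular scales. A wide learner can replace each target neuron by a cloud of neurons at angle $\theta$ from it, at a cost of about $\theta^3/d$ in population loss.

- Each dyadic value of $\theta$ gives the learner about $d^2$ additional degrees of freedom. Hence $N$ samples rule out about $N/d^2$ scales, and $\theta$ decreases exponentially.
- At angle about $d/N$, a neuron can split without changing its activation pattern on the data. This ends the exponential phase.

Our second result shows that both effects occur. A *minimum-norm* interpolating network minimizes $\frac1m\sum_i\|w_i\|^2$ subject to $\hat L(W)=0$. This is the problem obtained from weight decay as the penalty tends to zero.

**Theorem 1.2 (Lower bound).** *Let $d^{1.1}\le N\le e^d$ and $m\ge 2N+2$. With probability $1-o(1)$, the following hold.*

1. *Some interpolating network satisfies $L(W)\ge c\big(\frac dNe^{-CN/d^2}+\frac{d^2}{N^3}\big)$.*
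2. *If $N\le cd^2\log d$, then every minimum-norm interpolating network satisfies $L(W)\ge c\,\frac dNe^{-CN/d^2}$.*

Together, the theorems give three phases.

| Number of samples | Largest loss of an interpolating network |
|---|---|
| $d^{1.1}\le N\le Cd^2$ | $\Theta(d/N)$ |
| $Cd^2\le N\le Cd^2\log d$ | $d^{-1}e^{-\Theta(N/d^2)}$ |
| $Cd^2\log d\le N\le e^d$ | $\Theta(d^2/N^3)$ |

For $e^{-d}\le\epsilon\le c$, the number of samples that forces every interpolating network to have loss at most $\epsilon/d$ is therefore
$$\Theta\big(d^2\log(1/\epsilon)+d\,\epsilon^{-1/3}\big).$$
For the accuracy $d^{-1-Q}$ with $Q$ a small fixed constant, this is $\Theta(d^2\log d)$. These results are statistical and do not provide an algorithm for finding an interpolating network.

### 1.2 Related Work

**Nonnegative output layers.** The closest work is Gamarnik, Kızıldağ and Zadik (2021). They show that small training error bounds the norm of a nonnegative output layer, and deduce generalization bounds that are independent of the width. A norm bound combined with optimistic rates (Srebro, Sridharan and Tewari, 2010) leads to $\tilde O(d/N)$. This is the best previous guarantee we know for all interpolating networks. Our results show that this rate is correct up to $N\approx d^2$ and determine the curve beyond that point. Diakonikolas et al. (2026) and Zheng (2026) learn general positive networks in polynomial time with specialized algorithms.

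**Recovery of a target network.** Wang et al. (2022) prove phase transitions for recovering a planted linear or single-neuron model with weight decay, and give a deterministic condition for several neurons. Akiyama and Suzuki (2022) separate networks from kernels under label noise, with a learner of the target's width. The cubic cost of splitting a neuron appears in Zhou, Ge and Jin (2021) and Xu and Du (2023). Our decomposition (2.3) adapts one of Zhou, Ge and Jin.

**Convex geometry.** Positivity can replace regularization in sparse recovery (Donoho and Tanner, 2005). A logarithm that comes from summing over scales is familiar from the monotone cone (Amelunxen et al., 2014). Our test functions are multi-scale versions of a mean width inequality whose equality cases are boxes (Campi and Gronchi, 2011). The lower bound borrows the golfing scheme of Gross (2011) and the identity perturbation used in ellipsoid fitting (see Bandeira et al., 2024).

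**Organization.** Section 2 introduces two decompositions. Sections 3 and 4 outline the proofs, and Section 5 concludes. Appendices A and B contain the full proofs.

## 2 Preliminaries

By rotation invariance, take $w_i^\star=e_i$. A network defines a nonnegative measure $\mu=\frac1{2m}\sum_i\|w_i\|^2\delta_{w_i/\|w_i\|}$ on the unit sphere, with total mass $|\mu|$. Put $\nu=\mu-\sum_ia_i\delta_{e_i}$ and $\ell=\int u\,d\mu$. The residual is
$$r(x):=f_W(x)-f^\star(x)=\ell\cdot x+\int|u\cdot x|\,d\nu(u).$$

**The tensor losses.** For unit vectors with $u\cdot v=t$,
$$\mathbb E|u\cdot x||v\cdot x|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{k\text{ even}}c_kt^k,\qquad c_k=\Theta\big((k+1)^{-5/2}\big).$$
As in Ge, Lee and Ma (2018) and Li, Ma and Zhang (2020), this gives
$$L=\|\ell\|^2+\sum_{k\text{ even}}c_k\|\Delta_k\|^2,\qquad \Delta_k=\int u^{\otimes k}d\nu.\tag{2.1}$$
Let $L_{\le4}$ be the sum of the terms of order at most four. It is the squared norm of the projection of $r$ onto polynomials of degree at most four.

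**The spread of the neurons.** Let $s_i=s_i(u)=\sqrt{1-u_i^2}$, and define
$$A_i=\int u_i^2s_i^{3/2}\,d\mu,\qquad D_i=\int u_i^2\,d\mu-a_i,\qquad Z=L_{\le4}^{1/2}+\|A\|.$$
Since $D$ is the diagonal of $\Delta_2$ and $\Delta_0=|\mu|-1$, we have
$$\|D\|\le CL_{\le4}^{1/2},\qquad |\mu|\le1+CZ.\tag{2.2}$$

**Decomposition of the residual.** For $u_i\neq0$, let
$$\rho_{u,i}(x)=|u\cdot x|-\mathrm{sgn}(u_ix_i)\,u\cdot x\ \ge0.$$
Using $\sum_iu_i^2=1$ and writing $b_i=\int u_i|u_i|\,u\,d\nu$, we obtain
$$r(x)=\ell\cdot x+\sum_i\mathrm{sgn}(x_i)\,b_i\cdot x+\sum_i\int u_i^2\rho_{u,i}(x)\,d\mu.\tag{2.3}$$
The vector $b_i$ differs from the slice $\int u_i^3u\,d\nu$ of $\Delta_4$ by at most $\int u_i^2(1-|u_i|)\,d\mu\le A_i$. Hence
$$\|\ell\|\le Z,\qquad \sum_i\|b_i\|\le\min\{C\sqrt d\,Z,\ 1+|\mu|\}.\tag{2.4}$$

**Notations.** We set $\eta=d/N$ and $\theta_l=2^{-l}$. When $S$ scales are used, $\theta_*=\theta_S$ is the finest one. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $u_{-i}=u-u_ie_i$. Note that $1/d\le\|a\|^2\le\kappa/d$.

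## 3 Overview of the Upper Bound

**Reducing the infinite sum.** We first prove $L\le CZ^2$. For a nonnegative measure, all the tensor losses are thus controlled by the losses of order at most four and the $d$ numbers $A_i$.

**Low order tensors.** Hypercontractivity controls $L_{\le4}$ through $\mathbb E|r|$. We compare $\mathbb E|r|$ with $\hat{\mathbb E}|r|$ using (2.3). At angle $\theta$, the function $\rho_{u,i}$ has height about $\theta$ on a set of probability about $\theta$. Its norm is therefore about $\theta^{3/2}$, which explains the exponent in $A_i$.

**Testing the spread.** We correlate $r$ with a function of $x_i$ that behaves like $\max(|x_i|,\theta_*)^{-1/2}$. This detects the part of $A_i$ coming from angles above $\theta_*$. The variance of the test is only $O(S)$, so $O(Sd^2)$ samples suffice as long as $\theta_*\ge Cd/N$. The test has a heavy upper tail, but we need only a one-sided estimate, and $\rho_{u,i}\ge0$ allows us to truncate that tail.

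## 4 Overview of the Lower Bound

**The exponential phase.** The square root of a positive semidefinite quadratic form is a nonnegative mixture of absolute value neurons. We move part of each of $\Theta(d)$ target neurons into functions of the form
$$\sqrt{x_i^2+\theta_l^2\,y^\top(I+H)y/n},$$
where $y$ is a block of $n=\Theta(d)$ other coordinates. Scale $\theta_l$ receives weight proportional to $\theta_l^{-3/2}$.

The error created by this change grows like $\sqrt S$, whereas the error that the matrices $H$ can correct grows like $S$. Once $S\ge CN/d^2$, we can restore every label and also reduce the total mass. The mass determines the mean of the network, so the minimum-norm solution must have a large 0th order loss.

**The cubic phase.** The samples cut the weight space into cones of constant activation pattern. We split each target neuron among the extreme rays of its cone. A union bound shows that no such ray lies within angle $cd/N$ of a target neuron.

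## 5 Conclusions and Discussions

We have determined the worst-case learning curve of interpolating networks for an orthonormal target. Nonnegativity is essential for the upper bound. With signed output weights, one can add any multiple of a nonzero network that vanishes on the data. On the other hand, the failure of exact recovery extends to signed networks. Any signed representation of $f^\star$ has total absolute mass at least one, as its mean shows, while Lemma B.1 gives an interpolant of smaller mass.

Several questions remain. Our two constants in the exponent differ, and our lower bound starts at $d^{1.1}$ samples. We do not determine the loss of the minimum-norm solution beyond $cd^2\log d$ samples. Finally, it would be interesting to know whether $k$ incoherent target neurons produce a phase of the form $e^{-\Theta(N/(kd))}$.

## A Proof of the Upper Bound

We state three lemmas, deduce Theorem 1.1, and then prove the lemmas. Throughout this appendix, $d\le N\le e^d$. The constants in the lemmas are absolute.

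**Lemma A.1 (Reducing the infinite sum).** *Every network satisfies $L\le CZ^2$.*

**Lemma A.2 (Low order tensors).** *With probability at least $1-e^{-d}$, for every network and every $T>0$,*
$$L_{\le4}^{1/2}\le T\Big(\hat L^{1/2}+C\sqrt\eta\,\min\{1+Z,\ \sqrt d\,Z+\eta^{3/2}\}\Big)+\frac{CZ}T.$$

**Lemma A.3 (Testing the spread).** *Fix an integer $S\ge1$ such that $\varepsilon:=\sqrt{Sd\eta}+\sqrt{\eta/\theta_*}\le1$. With probability at least $1-e^{-d}$, every network satisfies*
$$\|A\|\le C\Big(L_{\le4}^{1/2}+\varepsilon Z+\theta_*^{3/2}\|a\|+\sqrt{S\hat L}\Big).$$

*Proof of Theorem 1.1.* Let $\delta_0$ be a small constant. First suppose that $N\ge d^2/\delta_0$, and set
$$S=\big\lfloor\min\{\delta_0N/d^2,\ \log_2(\delta_0N/d)\}\big\rfloor\ge1.$$
Then $\varepsilon\le2\sqrt{\delta_0}$. Combining Lemma A.3 with Lemma A.2 for a large constant $T$ gives
$$Z\le\frac Z4+C\Big(\varepsilon Z+\theta_*^{3/2}\|a\|+\eta^2+\sqrt{S\hat L}\Big),$$
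where $C$ does not depend on $\delta_0$. Choose $\delta_0$ so that $C\varepsilon\le1/4$. Since $\eta\le\min\{\theta_*,1/d\}$, we have $\eta^2\le\theta_*^{3/2}\|a\|$. Lemma A.1 now yields
$$L\le C\Big(\frac{\theta_*^3}d+S\hat L\Big)\le C\Big(\frac{e^{-cN/d^2}}d+\frac{d^2}{N^3}+\hat L\log N\Big).$$
After halving $c$ and enlarging $C$, we may replace the factor $1/d$ in the first term by $d/N$.

Next suppose that $Cd\le N<d^2/\delta_0$. Since $A_i\le a_i+D_i$, (2.2) gives $Z\le\|a\|+CL_{\le4}^{1/2}$. By Lemma A.2,
$$Z\le\|a\|+\frac Z4+C\big(\hat L^{1/2}+\sqrt\eta(1+Z)\big).$$
As $\eta$ is small, we get $L\le C(1/d+\eta+\hat L)\le C(d/N+\hat L)$. This is the claimed bound because $N/d^2$ is bounded. ∎

### A.1 Proof of Lemma A.1

For even $k\ge4$, divide the entries of $\Delta_k$ into three groups: all indices agree, all but one agree, or neither. Then
$$\|\Delta_k\|^2=\sum_ip_{k,i}^2+k\sum_i\|q_{k,i}\|^2+\|R_k\|^2,$$
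where $p_{k,i}=\int u_i^k\,d\nu$, $q_{k,i}=\int u_i^{k-1}u_{-i}\,d\mu$, and $R_k$ collects the third group.

**The first two groups.** Since $1-u_i^{k-4}\le\min(1,ks_i^2)$,
$$|p_{k,i}-p_{4,i}|\le\int u_i^2\min(1,ks_i^2)\,d\mu,\qquad \|q_{k,i}-q_{4,i}\|\le\int u_i^2s_i\min(1,ks_i^2)\,d\mu.$$
Splitting the sum at $k=s^{-2}$ shows that $\sum_kc_k(1+ks^2)\min(1,ks^2)^2\le Cs^3$ for $s\in[0,1]$. Also $\sum_kkc_k<\infty$. By Minkowski's inequality, these two groups contribute at most $C(\|\Delta_4\|^2+\|A\|^2)$ to (2.1).

**The third group.** The target has no entries in this group. For unit vectors $u,u'$, put $z_i=u_iu_i'$ and $t=\sum_iz_i$. Then
$$\|R_k\|^2=\iint G_k\,d\mu\,d\mu,\qquad G_k=t^k-\sum_i\big[z_i^k+kz_i^{k-1}(t-z_i)\big].$$
Let $s_i'=s_i(u')$ and $J=\sum_iz_i^2(s_is_i')^{3/2}$, so that $\iint J\,d\mu\,d\mu=\|A\|^2$. We claim that
$$\sum_{k\ge4}c_kG_k\le CG_4+C'J.\tag{A.1}$$
Integrating (A.1) against the nonnegative measure $\mu\otimes\mu$ finishes the proof.

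Let $K(t)=\sum_{k\ge4}c_kt^k$. On $[-1,1]$ we have $|K(t)|\le Ct^4$ and $|K'(t)|\le C|t|^3$. In the interior, $0\le K''(t)\le t^2(1-t^2)^{-1/2}$.

Relabel so that $|z_1|$ is largest. Cauchy–Schwarz gives $|t-z_i|\le s_is_i'$ for all $i$. For $i\ne1$, we also have $|z_i|\le|z_1|\le s_is_i'$. Thus the terms with $i\neq1$ contribute at most $CJ$ in absolute value, both to $\sum c_kG_k$ and to $G_4$.

Write $z=z_1$ and $h=t-z$. What remains of $\sum c_kG_k$ is
$$K(z+h)-K(z)-K'(z)h\le C\big(z^2|h|^{3/2}+h^4\big)\le C(J+h^4).$$
For $|h|\le|z|$, the first inequality follows from the bound on $K''$, since $(1-t^2)^{-1/2}$ has integral at most $C\sqrt{|h|}$ over an interval of length $|h|$. For $|h|>|z|$, it follows from the bounds on $K$ and $K'$.

What remains of $G_4$ is
$$h^4+4zh^3+6z^2h^2=\tfrac13h^4+6\big(zh+\tfrac13h^2\big)^2\ge\tfrac13h^4.$$
Hence $h^4\le3G_4+CJ$, which proves (A.1). ∎

### A.2 A Concentration Bound

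We use the following form of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $\mathbb E|X|^p\le\sigma^2B^{p-2}(Cp)^p$ for all integers $p\ge2$, then with probability at least $1-2e^{-\tau}$,
$$|(\hat{\mathbb E}-\mathbb E)X|\le C'\big(\sigma\sqrt{\tau/N}+B\tau/N\big).$$

Call a function $\bar\omega\ge0$ *$(v,B)$-regular* if, for all integers $q\ge2$ and unit vectors $z$,
$$\mathbb E\bar\omega^q\le v^2B^{q-2}(Cq)^{q/2},\qquad \mathbb E\big[\bar\omega^2|z\cdot x|^q\big]\le v^2(Cq)^{q/2}.$$

**Claim A.1.** *Let $|\omega|\le\bar\omega$, where $\bar\omega$ is $(v,B)$-regular. The function $\omega$ may also depend on an independent random sign attached to each sample. For $t\ge1$, each of the following holds with probability at least $1-e^{-5td}$.*

1. *$\|(\hat{\mathbb E}-\mathbb E)[\omega x]\|\le Ct(v\sqrt\eta+B\eta)$.*
2. *For fixed $i$ and $\theta\in(0,1]$, provided that $\bar\omega$ does not depend on $x_i$,*
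$$\sup_{s_i(u)\le\theta}\big|(\hat{\mathbb E}-\mathbb E)[\omega\rho_{u,i}]\big|\le Ct\,\theta\big(v\sqrt{\theta\eta}+B\eta\big).$$

*Proof.* For $p\ge2$ and $k\in\{p,p+1\}$, Cauchy–Schwarz gives
$$\mathbb E\big[\bar\omega^p|z\cdot x|^k\big]\le\big(\mathbb E\bar\omega^{2p-2}\big)^{1/2}\big(\mathbb E[\bar\omega^2|z\cdot x|^{2k}]\big)^{1/2}\le v^2B^{p-2}(Cp)^p.\tag{A.2}$$
Part 1 follows from Bernstein's inequality and a $1/2$-net of the sphere.

For part 2, we may take $u_i>0$, since $\rho_{-u,i}=\rho_{u,i}$. Then $\|u-e_i\|\le2\theta$ and $\rho_{u,i}=2(-\mathrm{sgn}(x_i)\,u\cdot x)_+$. Let $E_u=\{\rho_{u,i}>0\}$, and let $z'$ be the unit vector along $u_{-i}$. We have
$$\rho_{u,i}\le2\theta|z'\cdot x|\,\mathbf 1_{E_u},\qquad\text{and if }\theta\le\tfrac12,\quad E_u\subseteq\{|x_i|\le2\theta|z'\cdot x|\}.\tag{A.3}$$
Moreover, $|\rho_{u,i}-\rho_{u',i}|\le2|(u-u')\cdot x|\,\mathbf 1_{E_u\cup E_{u'}}$.

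Suppose that $\theta\le1/2$. On $E_u$, every unit vector $z$ satisfies $|z\cdot x|\le|z_{-i}\cdot x|+|z'\cdot x|$. Also $\Pr(E_u\mid x_{-i})\le2\theta|z'\cdot x|$. Integrating over $x_i$ and using (A.2), we get
$$\mathbb E\big|\omega(\rho_{u,i}-\rho_{u',i})\big|^p\le\|u-u'\|^p\,\theta v^2B^{p-2}(Cp)^p.$$
For $\theta>1/2$, the same bound follows by dropping the indicator.

Now take $2^{1-k}\theta$-nets of the index set, of size at most $(3\cdot2^k)^d$. The net at level $k=0$ is $\{e_i\}$, where $\rho$ vanishes. Apply Bernstein's inequality with $\tau=Ctkd$ to all links between levels $k-1$ and $k$. Each link contributes at most $Ctk2^{-k}\theta(v\sqrt{\theta\eta}+B\eta)$. Summing over $k$ proves the claim. ∎

### A.3 Proof of Lemma A.2

Let $\mathcal H$ be the absolutely convex hull of the functions
$$z\cdot x,\qquad \mathrm{sgn}(x_i)\,z\cdot x,\qquad \frac{\rho_{u,i}(x)}{\max(s_i(u),\eta)^{3/2}},$$
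over $i\in[d]$ and unit vectors $z,u$. Let $\epsilon$ denote an independent random sign attached to each sample.

Apply Claim A.1 with $v=B=1$, with $\omega=\epsilon$ or $\epsilon\,\mathrm{sgn}(x_i)$, and with every dyadic $\theta\in[\eta,1]$. There are $O(d^2)$ applications. Thus, for each $t\ge1$, we have $\sup_{\mathcal H}|\hat{\mathbb E}[\epsilon h]|\le Ct\sqrt\eta$ with probability at least $1-e^{-4td}$. In particular, this supremum has $L^d$ norm at most $C\sqrt\eta$.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\Big\|\sup_{\mathcal H}\big|\mathbb E|h|-\hat{\mathbb E}|h|\big|\Big\|_{L^d}\le4\Big\|\sup_{\mathcal H}\big|\hat{\mathbb E}[\epsilon h]\big|\Big\|_{L^d}.$$
By Markov's inequality, the supremum on the left is at most $C\sqrt\eta$ with probability at least $1-e^{-d}$.

By (2.2)–(2.4), the residual lies in $\Lambda\mathcal H$ with
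$$\Lambda=\|\ell\|+\sum_i\|b_i\|+\sum_i\int u_i^2\max(s_i,\eta)^{3/2}d\mu\le C\min\{1+Z,\ \sqrt d\,Z+\eta^{3/2}\}.$$
Therefore $\mathbb E|r|\le\hat L^{1/2}+C\sqrt\eta\,\Lambda$.

Finally, $L_{\le4}^{1/2}=\mathbb E[rp]$ for some polynomial $p$ of degree at most four with $\mathbb Ep^2=1$. Gaussian hypercontractivity gives $\mathbb Ep^4\le9^4$. Since $|p|\le T+p^2/T$,
$$L_{\le4}^{1/2}\le T\,\mathbb E|r|+81\sqrt L/T.$$
Lemma A.1 completes the proof. ∎

### A.4 Proof of Lemma A.3

The assumption $\varepsilon\le1$ implies $\theta_*\ge\eta$ and $S\le2d$.

**The test function.** Let $\psi_s(z)=s^{-1}e^{-z^2(s^{-2}-1)/2}$ be the density of $\mathcal N(0,s^2)$ relative to $\mathcal N(0,1)$. Define
$$\Phi=\sum_{l=1}^S\theta_l^{1/2}\psi_{\theta_l},\qquad \Psi=\Phi-\mathbb E\Phi.$$
Summing over scales gives $0\le\Phi(z)\le C\max(|z|,\theta_*)^{-1/2}e^{-z^2}$. Consequently,
$$\int_{\mathbb R}\Phi\le C,\qquad\int_{\mathbb R}\Phi^2\le CS,\qquad|\Psi|\le C\theta_*^{-1/2}.\tag{A.4}$$

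By a change of measure,
$$\mathbb E\big[(\psi_s(x_i)-1)|u\cdot x|\big]=\sqrt{2/\pi}\,\big(g_s(u_i^2)-(1-s)u_i^2\big),$$
where
$$g_s(q)=\sqrt{1-q+s^2q}-(1-q+sq)=\frac{(1-s)^2q(1-q)}{\sqrt{1-q+s^2q}+1-q+sq}.$$
This function vanishes at $q=0$ and $q=1$. For $s\le1/2$, it satisfies $g_s(u_i^2)\ge u_i^2s_i^2/(8(s_i+s))$. If $s_i\ge\theta_*$, some scale has $\theta_l\le s_i\le2\theta_l$. Thus in all cases
$$\sum_l\theta_l^{1/2}g_{\theta_l}(u_i^2)\ge c\,u_i^2\big(s_i^{3/2}-\theta_*^{3/2}\big).$$
The linear part of $r$ is uncorrelated with the even function $\Psi(x_i)$. Integrating against $\nu$ therefore gives
$$\mathbb E[\Psi(x_i)r]\ge c\big(A_i-\theta_*^{3/2}a_i\big)-C|D_i|.$$

Fix a $1/2$-net of the nonnegative unit vectors, of size at most $5^d$. For $\gamma$ in this net, let $\lambda=\sum_i\gamma_i\Psi(x_i)$. Every network has a net point with $\gamma\cdot A\ge\|A\|/2$, and for this point
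$$\|A\|\le C\big((\mathbb E[\lambda r])_++L_{\le4}^{1/2}+\theta_*^{3/2}\|a\|\big).\tag{A.5}$$
It remains to compare $\mathbb E[\lambda r]$ with $\hat{\mathbb E}[\lambda r]$. We make $O(5^dd^2)$ applications of Claim A.1 and Bernstein's inequality, each with failure probability at most $2e^{-5d}$. They hold together with probability at least $1-e^{-d}$.

**Regularity.** We show that $|\lambda|$ is $(\sqrt S,\theta_*^{-1/2})$-regular whenever $\|\gamma\|\le1$. Symmetrization, Khintchine's inequality and (A.4) give
$$\mathbb E|\lambda|^q\le(Cq)^{q/2}\,\mathbb E\Big(\sum_i\gamma_i^2\Psi(x_i)^2\Big)^{q/2}\le S\theta_*^{-(q-2)/2}(Cq)^{q/2}.$$
For any $z\in\mathbb R^d$, (A.4) also gives $\mathrm{Var}\,\Psi(x_i+z_i)\le CS$ and $|\mathbb E\Psi(x_i+z_i)|\le C|z_i|$. The latter uses that the Gaussian density is Lipschitz. Hence
$$\mathbb E[\lambda^2e^{z\cdot x}]=e^{\|z\|^2/2}\,\mathbb E\lambda(x+z)^2\le Ce^{\|z\|^2/2}(S+\|z\|^2).$$
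Taking $\|z\|=\sqrt q$ and using $|y|^q\le q^q(e^y+e^{-y})$ proves the second regularity condition.

Bernstein's inequality for $\lambda^2$ now gives $\hat{\mathbb E}\lambda^2\le CS$. Therefore
$$|\hat{\mathbb E}[\lambda r]|\le C\sqrt{S\hat L}.\tag{A.6}$$

**The terms with $\ell$ and $b_i$.** Apply part 1 of Claim A.1 with $\omega=\lambda$ and $\omega=\lambda\,\mathrm{sgn}(x_i)$. Since $\eta\theta_*^{-1/2}\le\sqrt\eta$, the deviations are at most $C\sqrt{S\eta}$. By (2.4), the first two terms of (2.3) contribute at most $C\varepsilon Z$ to $(\mathbb E-\hat{\mathbb E})[\lambda r]$.

**The terms with $\rho_{u,i}$.** Fix a dyadic $\theta\in[\theta_*,1]$ and consider $u$ with $s_i(u)\le\theta$. Write $\lambda=\gamma_i\Psi(x_i)+\lambda_{-i}$. Claim A.1 with the constant function $\bar\omega=C\theta_*^{-1/2}$ gives
$$\big|(\mathbb E-\hat{\mathbb E})[\Psi(x_i)\rho_{u,i}]\big|\le C\theta^{3/2}\sqrt{\eta/\theta_*}.$$

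For the other part, set $T=\sqrt{S\theta/\eta}\ge\sqrt S$ and $\omega=\min(\lambda_{-i},T)$. Since $\Phi\ge0$, we have $\mathbb Ee^{-t\Psi}\le e^{t^2\mathbb E\Phi^2/2}$ for $t\ge0$. As $\gamma\ge0$, the lower tail of $\lambda_{-i}$ is sub-Gaussian with variance proxy $CS$. Thus
$$\mathbb E|\omega|^q\le CST^{q-2}+(CSq)^{q/2}.$$
Together with $|\omega|\le|\lambda_{-i}|$, this shows that $|\omega|$ is $(\sqrt S,T)$-regular. It does not depend on $x_i$.

We have $0\le\lambda_{-i}-\omega\le\lambda_{-i}^2/T$. By (A.3), $\mathbb E[\rho_{u,i}\mid x_{-i}]\le C\theta^2(1+(z'\cdot x)^2)$. Using $\rho_{u,i}\ge0$, Claim A.1 and regularity, we obtain
$$\begin{aligned}(\mathbb E-\hat{\mathbb E})[\lambda_{-i}\rho_{u,i}]&\le(\mathbb E-\hat{\mathbb E})[\omega\rho_{u,i}]+\frac{\mathbb E[\lambda_{-i}^2\rho_{u,i}]}T\\&\le C\theta\big(\sqrt{S\theta\eta}+T\eta\big)+\frac{CS\theta^2}T\le C\theta^{3/2}\sqrt{S\eta}.\end{aligned}$$

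Choosing the smallest allowed $\theta$ for each $u$ yields
$$(\mathbb E-\hat{\mathbb E})[\lambda\rho_{u,i}]\le C\big(s_i^{3/2}+\theta_*^{3/2}\big)\big(\sqrt{S\eta}+\gamma_i\sqrt{\eta/\theta_*}\big).$$
Integrate against $u_i^2\,d\mu$ and sum over $i$. By Cauchy–Schwarz, the result is at most $C\varepsilon(\|A\|+\theta_*^{3/2}\|a+D\|)$. Altogether,
$$(\mathbb E-\hat{\mathbb E})[\lambda r]\le C\varepsilon\big(Z+\theta_*^{3/2}\|a\|\big).$$
Combining this with (A.5) and (A.6) proves the lemma. ∎

## B Proof of the Lower Bound

We say that a nonnegative measure $\mu$ on the sphere interpolates if $\int|u\cdot x|\,d\mu=f^\star(x)$ at every sample. If $\mu$ has $k$ atoms, this function is a network $f_W$ for any width $m\ge2k$. That network has $\ell=0$ and the same even tensors as $\mu$, and $\frac1m\sum_i\|w_i\|^2=2|\mu|$.

**Lemma B.1 (An interpolant of smaller mass).** *There is a constant $\delta_1>0$ such that the following holds for $d^{1.1}\le N\le\delta_1d^2\log d$. With probability $1-o(1)$, some interpolating measure with at most $N+1$ atoms satisfies*
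$$|\mu|\le1-c\sqrt{d/N}\,e^{-CN/d^2}.$$

**Lemma B.2 (Splitting inside a cone).** *Let $N\ge d^2$. With probability $1-o(1)$, some interpolating measure with at most $d^2$ atoms has $L\ge cd^2/N^3$.*

*Proof of Theorem 1.2.* In the range of Lemma B.1, a minimum-norm interpolating network obeys the same mass bound. Equation (2.1) gives $L\ge c_0(|\mu|-1)^2$, which proves part 2.

For part 1, we consider three ranges.

- If $N\le d^2$, the first term dominates up to a constant, so part 2 suffices.
- If $d^2\le N\le\delta_1d^2\log d$, take whichever of the two networks has the larger loss.
- If $N>\delta_1d^2\log d$, then $\frac dNe^{-CN/d^2}\le d^2/N^3$ for $C\ge2+3/\delta_1$, so Lemma B.2 suffices. ∎

### B.1 Proof of Lemma B.1

**Parameters.** Set
$$R=100,\qquad n=\Big\lfloor\frac d{R+1}\Big\rfloor,\qquad S=\Big\lceil\frac{C_*N}{d^2}\Big\rceil,\qquad\beta=\delta_2\sqrt{d/N},$$
where the constants $C_*\ge1$ and $\delta_2\le1$ are chosen below. We write $X\lessapprox Y$ if $X\le(\theta_*^{-1}\log d)^CY$ for an absolute constant $C$. We choose $\delta_1$ last, so small that every such factor below is at most $d^{0.001}$.

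**The family of functions.** Reserve the coordinates $x_1,\dots,x_n$, and choose disjoint blocks $y_1,\dots,y_R\in\mathbb R^n$ from the other coordinates of $x$. Let $H=(H_{t,i,l})$ be a family of symmetric traceless $n\times n$ matrices with operator norm at most $1/2$. Define
$$F_H(x)=\sum_{t\le R}\sum_{i\le n}\sum_{l\le S}\theta_l^{-3/2}\Big(\sqrt{x_i^2+\theta_l^2\,y_t^\top(I+H_{t,i,l})y_t/n}-\sigma_l|x_i|\Big)-\beta\sum_{i\le n}|x_i|.$$
Here $\sigma_l=\mathbb E\sqrt{z^2+\theta_l^2}\,/\,\mathbb E|z|\in[1,2]$ for $z\sim\mathcal N(0,1)$. Since the matrices are traceless, Jensen's inequality in $y_t$ gives
$$\mathbb EF_H\le-\beta n\sqrt{2/\pi}.\tag{B.1}$$
We will find a convex combination of the functions $F_H$ that vanishes on the data.

Put $q_t=\|y_t\|^2/n$ and $\bar y_t=y_t/\|y_t\|$. Let $\mathcal F$ be the $\sigma$-field generated by the reserved coordinates and the numbers $q_t$ of all samples. The directions $\bar y_t^{(j)}$ are uniform, mutually independent, and independent of $\mathcal F$. The values $F_0(x^{(j)})$ are $\mathcal F$-measurable.

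For $q\in[1/2,2]$ and $|h|\le1/2$, Taylor expansion gives
$$\theta_l^{-3/2}\Big(\sqrt{z^2+\theta_l^2q(1+h)}-\sqrt{z^2+\theta_l^2q}\Big)=\varphi_l(z,q)\big(h+O(h^2)\big),\tag{B.2}$$
where $\varphi_l(z,q)=\theta_l^{1/2}q\big/\big(2\sqrt{z^2+\theta_l^2q}\big)\le\theta_l^{-1/2}$. Define
$$\chi_l(z)=\theta_l^{-1/2}\big(\mathbf 1\{|z|\le\theta_l\}-\Pr(|x_1|\le\theta_l)\big),\qquad P^t_{jk}=\sum_{i\le n}\sum_{l\le S}\varphi_l\big(x_i^{(j)},q_t^{(j)}\big)\chi_l\big(x_i^{(k)}\big).$$
Note that $\mathbb E\chi_l=0$, $\mathbb E\chi_l^2\le1$ and $|\chi_l|\le\theta_*^{-1/2}$.

**Claim B.1 (The initial error).** *On an $\mathcal F$-measurable event of probability $1-o(1)$, all $q_t^{(j)}$ lie in $[1/2,2]$, and the following hold for all indices.*

1. *$|F_0(x^{(j)})|\lessapprox\sqrt n+\beta n$.*
2. *$\sum_jF_0(x^{(j)})^2\chi_l(x_i^{(j)})^2\le CN(nS+\beta^2n^2)$.*
3. *$P^t_{jj}\ge cnS$, and $|P^t_{jk}|\lessapprox\sqrt n$ for $j\ne k$.*

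*The constants $c,C$ do not depend on $C_*$ or $\delta_2$.*

*Proof.* With probability $1-o(1)$, we have $|q_t^{(j)}-1|\le n^{-1/2}\log d$ for all $t,j$, and $\sum_j(q_t^{(j)}-1)^2\le3N/n$ for all $t$. Condition on such values. Write
$$F_0=\sum_{i\le n}\Big(\sum_t\Gamma(x_i,q_t)-\beta|x_i|\Big),\qquad\Gamma(z,q)=\sum_l\theta_l^{-3/2}\Big(\sqrt{z^2+\theta_l^2q}-\sigma_l|z|\Big).$$
For $q\in[1/2,2]$, we have $\sqrt{z^2+\theta^2q}-|z|\le C\min(\theta,\theta^2/|z|)$. In particular, $\sigma_l-1\le C\theta_l^2\log(2/\theta_l)$. Summing over scales gives
$$|\Gamma(z,q)|\le C\max(|z|,\theta_*)^{-1/2}+C|z|.$$
Also $\mathbb E_z\Gamma(z,1)=0$ and $|\mathbb E_z\partial_q\Gamma|\le C\sum_l\theta_l^{1/2}\log(2/\theta_l)\le C$.

Thus $F_0(x^{(j)})$ is a sum of $n$ independent terms. Each has mean $O(\beta+\sum_t|q_t^{(j)}-1|)$, second moment $O(S)$, and sub-Gaussian norm $\lessapprox1$. This proves part 1.

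For part 2, separate the $i$-th term from the other $n-1$ terms, which are independent of $x_i^{(j)}$. We get
$$\mathbb E\big[F_0(x^{(j)})^2\chi_l(x_i^{(j)})^2\big]\le C\Big(nS+\beta^2n^2+n^2\sum_t(q_t^{(j)}-1)^2+S/\theta_*\Big).$$
The sum over $j$ is at most $CN(nS+\beta^2n^2)$. The summands in part 2 are independent, with variances $\lessapprox(n+\beta^2n^2)^2$. By Chebyshev's inequality and a union bound over $(i,l)$, the failure probability is $\lessapprox n/N\le d^{-0.1}$.

For part 3, note that $\varphi_l$ decreases in $|z|$ and that $\varphi_l(\theta_l,q)-\varphi_l(2\theta_l,q)\ge c\theta_l^{-1/2}$. For independent standard Gaussians $z,z'$,
$$\mathbb E[\varphi_l\chi_l]=\theta_l^{-1/2}\,\mathbb E\big[(\varphi_l(z,q)-\varphi_l(z',q))\mathbf 1\{|z|\le\theta_l<|z'|\}\big]\ge c.$$
Hence $\mathbb EP^t_{jj}\ge cnS$, while $\mathbb EP^t_{jk}=0$ for $j\ne k$. Hoeffding's inequality over $i$ shows that all deviations are $\lessapprox\sqrt n$. ∎

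We condition on $\mathcal F$ and assume this event. For a small constant $\delta_3$, call $\xi\in\mathbb R^N$ *admissible* if
$$\|\xi\|_\infty\le d^{0.96}\qquad\text{and}\qquad\sum_j\xi_j^2\chi_l(x_i^{(j)})^2\le\delta_3n^3S^2\quad\text{for all }i,l.$$

**Claim B.2 (One round of correction).** *Let $\xi$ be admissible and independent of the directions in block $t$. With probability $1-d^{-\omega(1)}$, there are symmetric traceless matrices $(H_{t,i,l})_{i,l}$ of operator norm at most $1/2$ with the following property. Using them in place of zero changes the vector $(F_H(x^{(j)}))_j$ by $\xi$, up to an $\ell_\infty$ error of $d^{-0.03}\|\xi\|_\infty$.*

*Proof.* We drop the index $t$. Set
$$H_{i,l}=\sum_{k=1}^N\zeta_k\,\chi_l(x_i^{(k)})\Big(\bar y^{(k)}\bar y^{(k)\top}-\frac In\Big),\qquad\zeta_k=\frac{\xi_k}{(1-1/n)P_{kk}}.$$
Then $|\zeta_k|\le C|\xi_k|/(nS)$. For a fixed unit vector $z$, the variables $(\bar y^{(k)}\cdot z)^2-1/n$ are independent and centered, with sub-exponential norm $O(1/n)$. For fixed coefficients $v$, Bernstein's inequality gives, with probability at least $1-2e^{-\tau}$,
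$$\Big|\sum_kv_k\big((\bar y^{(k)}\cdot z)^2-1/n\big)\Big|\le\frac Cn\big(\sqrt\tau\|v\|+\tau\|v\|_\infty\big).\tag{B.3}$$

First take $\tau=Cn$ and a $1/4$-net of the sphere. Admissibility gives
$$\|H_{i,l}\|_{\mathrm{op}}\le C\sqrt{\delta_3}+C\theta_*^{-1/2}d^{-0.04}\le\tfrac12$$
when $\delta_3$ is small.

Next condition on $\bar y^{(j)}$ and apply (B.3) to the indices $k\ne j$, with $z=\bar y^{(j)}$ and $\tau=\log^2d$. Since $\sqrt N/n\lessapprox1$, the numbers $h_{j,i,l}=\bar y^{(j)\top}H_{i,l}\bar y^{(j)}$ satisfy $|h_{j,i,l}|\lessapprox\|\xi\|_\infty/n$. The quadratic terms in (B.2) therefore sum to $\lessapprox\|\xi\|_\infty^2/n\lessapprox d^{-0.04}\|\xi\|_\infty$.

The linear terms sum to
$$\sum_{i,l}\varphi_l(x_i^{(j)},q^{(j)})\,h_{j,i,l}=\xi_j+\sum_{k\ne j}P_{jk}\zeta_k\big((\bar y^{(j)}\cdot\bar y^{(k)})^2-1/n\big).$$
By Claim B.1 and (B.3), the last sum is $\lessapprox\|\xi\|_\infty/\sqrt n$ in absolute value. A union bound over $j,i,l$ proves the claim. ∎

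**Exact interpolation.** Fix one of the $2N$ signed coordinate vectors $v\in\mathbb R^N$. Start with $H=0$ and $\xi=v-(F_0(x^{(j)}))_j$. We have $\beta n\le d^{0.95}$ and
$$N(nS+\beta^2n^2)\le C(1/C_*+\delta_2^2)\,n^3S^2.$$
By Claim B.1, $\xi$ is admissible once $C_*$ is large and $\delta_2$ is small.

Apply Claim B.2 to blocks $1,\dots,R$ in turn, each time to the remaining error. The error before round $t$ depends only on $\mathcal F$ and the earlier blocks. After the first round, its $\ell_\infty$ norm is $\lessapprox d^{-0.03}(\sqrt n+\beta n)$, so it remains admissible. After $R=100$ rounds, its $\ell_1$ norm is at most $Nd^{0.96-3}<1$.

With probability $1-o(1)$, this succeeds for all $2N$ choices of $v$. The convex hull of the resulting vectors $(F_H(x^{(j)}))_j$ contains zero. Otherwise, some $g$ with $\|g\|_\infty=1$ would have positive inner product with all of them. But some $v$ satisfies $g\cdot v=-1$, and the vector constructed for this $v$ has negative inner product with $g$.

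We conclude that a convex combination $F$ of functions $F_H$ vanishes at every sample.

**The network.** Let $f=f^\star+\alpha F$ with $\alpha=c\,\theta_*^{3/2}/d$, where $c$ is small enough that
$$\alpha\Big(2R\sum_l\theta_l^{-3/2}+\beta\Big)\le\frac1{\kappa d}.$$
Every $|x_i|$ then has a nonnegative coefficient in $f$. Each square root is a nonnegative mixture of neurons, because $\sqrt{x^\top\Sigma x}=\sqrt{\pi/2}\;\mathbb E_{w\sim\mathcal N(0,\Sigma)}|w\cdot x|$. Thus $f=\int|u\cdot x|\,d\mu$ for an interpolating nonnegative measure $\mu$.

Since $\mathbb Ef=\sqrt{2/\pi}\,|\mu|$, (B.1) gives
$$|\mu|\le1-\alpha\beta n\le1-c\sqrt{d/N}\,e^{-CN/d^2}.$$
By Carathéodory's theorem in $\mathbb R^N$, a measure with at most $N+1$ atoms has the same mass and the same values on the data. ∎

### B.2 Proof of Lemma B.2

For each $i$, consider the cone
$$\{v:\ \mathrm{sgn}(x_i^{(j)})\,v\cdot x^{(j)}\ge0\text{ for all }j\}.$$
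It contains $e_i$ and is almost surely pointed. Hence $e_i$ is a nonnegative combination of at most $d$ unit vectors on its extreme rays. Each function $v\mapsto|v\cdot x^{(j)}|$ is linear on the cone, so replacing $e_i$ by this combination preserves all labels. Doing so for every $i$ gives an interpolating measure $\mu$ with at most $d^2$ atoms. Each atom is orthogonal to $d-1$ samples.

The normal $v$ to $d-1$ given samples is uniform up to sign, so $s_i(v)^2\sim\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Therefore $\Pr(s_i(v)\le\theta)\le\theta^{d-1}$. For $\theta=d/(10N)$,
$$d\binom N{d-1}\theta^{d-1}\le d\,3^{-(d-1)}=o(1).$$
With probability $1-o(1)$, every atom of $\mu$ thus satisfies $s_i\ge\theta$ for every $i$.

For even $k\ge C\theta^{-2}$, it follows that $\int u_i^k\,d\mu\le\frac14\int u_i^2\,d\mu=\frac14(a_i+D_i)$. The diagonal entries of $\Delta_k$ then give
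$$\tfrac34\|a\|\le\|\Delta_k\|+\tfrac14\|\Delta_2\|.$$
Square this inequality, multiply by $c_k$, and sum over these $k$. Their coefficients sum to $\Theta(\theta^3)$, so (2.1) yields
$$L\ge c\,\theta^3\|a\|^2\ge\frac{c\,d^2}{N^3}.\qquad∎$$
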